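\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Adv}{\mathrm{Adv}}

\begin{document}
\title{A Hierarchy of Statistical-Computational Tradeoffs for Distributed Submatrix Localization with a Growing Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an $n\times n$ Gaussian matrix whose indices are partitioned into polynomially many hidden clusters of size about $K$, with mean $\mu$ inside the clusters. Chen and Xu divided this problem into impossible, hard, easy and simple regimes. Their computational boundaries come from the analysis of particular algorithms, and they asked for a finer spectrum of tradeoffs. We determine such a spectrum for \emph{all} distributed algorithms, in which each node holds one row, broadcasts arbitrary messages and has unlimited computing power.

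Let $\kappa=\mu^2K^2/n$, with $\mu$ polynomially small. With $n^{o(1)}$ bits per node, the cluster of a given node can be found in $D$ rounds when $\mu^2\kappa^{D-1}$ is polynomially large. It cannot be estimated better than by guessing when this quantity is polynomially small. Hence the easy regime splits into infinitely many phases, and the simple regime is exactly the two-round phase. The phases accumulate at $\kappa=1$, and this threshold is sharp. Above it, polylogarithmically many bits per node suffice. Below it, any number of rounds requires $n^{2-o(1)}/(K^2\mu^4)$ bits in total, which is the cost of collecting enough data for an exhaustive search. All lower bounds are unconditional.
\end{abstract}

\section{Introduction}
This paper concerns one statistical problem and one class of algorithms.
\begin{itemize}
\item \textbf{Submatrix Localization:} There are $n$ nodes, divided at random into $r$ clusters of average size $K=n/r$. The entries of a matrix $A$ are independent Gaussians of unit variance, with mean $\mu$ when both indices lie in one cluster and mean zero otherwise. The goal is to find the cluster of a given node.
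\item \textbf{Distributed Algorithms:} Node $i$ holds row $i$ of $A$. The nodes write bits on a common board, and the answer is computed from the board. We count bits and rounds, and place no limit on computation. Row sums, row correlations, power iteration and message passing all have this form.
\end{itemize}
We work in the \emph{high-rank} setting, where $r$ is a power of $n$.

Chen and Xu~\cite{CX} showed that, up to logarithmic factors, exhaustive search succeeds for $\mu^2\gtrsim1/K$, a convex relaxation for $\mu^2\gtrsim n/K^2$, and the thresholding of row correlations for $\mu^2\gtrsim\sqrt n/K$. The first boundary is information-theoretic. The other two were proved only for the algorithms that define them. Chen and Xu conjectured that the second is the limit of efficient computation, and they asked for a finer spectrum of tradeoffs. Three questions arise. Is the simple regime a feature of the problem or of one statistic? What lies between the simple regime and the conjectured limit? Can any of these boundaries be proved, without a hardness assumption, for a broad class of algorithms?

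We answer the three questions for distributed algorithms.

\subsection{Distributed Localization: The Regimes}
The answers are governed by the signal-to-noise ratio and a communication scale,
\[
\kappa:=\frac{\mu^2K^2}{n},\qquad B^*:=\frac{n^2}{K^2\mu^4}=\frac{n}{\kappa\mu^2}.
\]
In the following summary we ignore factors $n^{o(1)}$, except in the conditions $\kappa<1$ and $\kappa>1$.
\begin{itemize}
\item \textbf{The Hard Regime: $\mu^2K\gg1$ and $\kappa<1$.} A total of $B^*$ bits is necessary for any nontrivial estimate, however many rounds are used. It is also sufficient for exact recovery.
\item \textbf{The Easy Regime: $\kappa>1$.} Polylogarithmically many bits per node suffice. At this bandwidth, a fixed number $D$ of rounds is enough if and only if $\mu^2\kappa^{D-1}\gg1$.
\item \textbf{The Simple Regime: $\mu^2\gg\sqrt n/K$.} This is the case $D=2$.
\end{itemize}
Figure~\ref{fig} shows the regimes for $\mu^2=n^{-\alpha}$ and $K=n^\beta$. Every additional round improves the statistical power by a polynomial factor. For example, at $\alpha=1/4$, two, three and four rounds succeed for $\beta$ larger than $3/4$, $11/16$ and $2/3$. These values decrease to $5/8$.

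\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=5,font=\small]
\fill[black!15] (0,0)--(1,1)--(1,0)--cycle;
\fill[red!30] (0,0)--(0,.5)--(1,1)--cycle;
\fill[blue!20] (0,.5)--(.5,1)--(1,1)--cycle;
\fill[green!30] (0,.5)--(0,1)--(.5,1)--cycle;
\foreach \x in {.5,.667,.75,.8,.833,.857,.875,.889,.9,1} \draw (0,.5)--(\x,1);
\draw (0,0) rectangle (1,1);
\node[below] at (0,0){$0$};\node[below] at (.5,0){$\alpha$};\node[below] at (1,0){$1$};
\node[left] at (0,.5){$1/2$};\node[left] at (0,1){$\beta=1$};
\node at (.72,.3){impossible};\node at (.22,.42){hard};\node at (.16,.88){$D=2$};
\node[above] at (.58,1){$3$};\node[above] at (.71,1){$4$};\node[above] at (.85,1){$\cdots$};
\end{tikzpicture}
\caption{The number $D$ of rounds needed with $n^{o(1)}$ bits per node. The $D$-round boundary is $\beta=\frac12+\frac{\alpha D}{2(D-1)}$. In the hard regime the total communication is $n^{2+2\alpha-2\beta+o(1)}$.}\label{fig}
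\end{figure}

\subsection{Discussions}
\paragraph*{High rank vs.\ fixed rank.}
The mean of a row has squared norm about $\mu^2K=\kappa r$. Near the threshold this is polynomially large, so a row is not a small perturbation of noise. Moreover, about $\mu^{-2}\log n$ known members, a polynomially small fraction of a cluster, reveal the whole cluster in one round. An analysis that loses $o(n)$ nats or $o(K)$ nodes therefore says nothing. Nor can one reduce to a single cluster by revealing the others, because they determine it.

\paragraph*{Ideas of the proofs.}
A node can say something about its label only if the board already points it toward the clusters. We measure this by revealing the labels one at a time and splitting the indicator of a cluster into a predictable part and a martingale part. A short message cannot exploit the martingale part. The squared norm of the predictable part grows by a factor of about $\kappa$ per round, which gives the hierarchy.

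Two more devices give the constant $1$ for arbitrarily many rounds. First, we stop the protocol by a randomized alarm that is insensitive to any single label. This borrows from the sparse vector technique~\cite{DNRRV} and from the use of differential privacy in adaptive data analysis~\cite{DFHPRR}. Second, we bound the likelihood ratio of a node's messages by the likelihood ratio for an \emph{amplified} signal. The latter has mean one however adaptive the protocol is.

\paragraph*{Extensions.}
The converses apply to the recovery of the whole partition, which is a harder task. Their proofs use only property~\eqref{eq:h} of the noise. They therefore also hold for the directed planted partition model with a constant cross-cluster density $q$, with $\mu^2=(p-q)^2/(q(1-q))$.

Suppose instead that $A$ is symmetric and each node reads its row with independent Gaussian errors of variance $\eta\le1$. This model is obtained from ours, with signal $\mu/\sqrt\eta$, by rescaling and adding public symmetric noise. Conversely, adding public antisymmetric noise makes its entries independent. So Figure~\ref{fig} is unchanged for $\eta=n^{-o(1)}$.

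\subsection{Related Work}
\paragraph*{Evidence for the Hard Regime}
The condition $\kappa>1$ is the Kesten--Stigum condition, proposed as a computational limit in~\cite{DKMZ}. Evidence for hard regimes comes from reductions from planted clique~\cite{MW,BBH}, from the failure of semidefinite relaxations~\cite{CX,HWX}, and from low-degree polynomials~\cite{SW,CMSW}. The extra difficulty of clusters that cover all nodes is discussed in~\cite{KVWX}.

\paragraph*{Iterative Algorithms}
Simchowitz, El Alaoui and Recht~\cite{SER} show that adaptive matrix-vector products increase the overlap with a spherical spike at most geometrically. Celentano, Montanari and Wu~\cite{CMW} show that message passing is optimal among first-order methods, for a fixed prior and a fixed number of iterations. These are the closest precedents for our hierarchy. Both restrict the form of the access to the data.

\paragraph*{Communication and Memory}
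Our model of computation is that of Chen and Grossman~\cite{CG}, who also give each node an independent row. They prove that detecting a directed planted clique of size $n^{1/4-\epsilon}$ takes polynomially many rounds. Communication and memory bounds for other planted problems appear in~\cite{RWYZ,DH,GHPS}. Round hierarchies are classical for constructed problems such as pointer chasing~\cite{NW}.

\subsection{Paper Organization and Notation}
Section~\ref{sec:main} states the results and Section~\ref{sec:future} lists what remains open. Section~\ref{sec:lower} proves the converses and Section~\ref{sec:upper} analyzes the algorithms. Three lemmas are proved in the appendix.

\paragraph*{Notation}
We write $x\lesssim y$ for an inequality up to a constant factor, and $c_1,c_2,\dots$ for positive absolute constants. The norm $\|\cdot\|$ is Euclidean, and $\wedge,\vee$ denote minimum and maximum. The vectors $\sigma_{-j}$ and $\sigma_{<j}$ hold the coordinates of $\sigma$ other than $j$ and before $j$.

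\section{Main Results}\label{sec:main}
\begin{definition}[Submatrix Localization]
Let $\rho=1/r$ and $K=\rho n$. Let $\sigma_1=1$, and let $\sigma_2,\dots,\sigma_n$ be independent and uniform on $[r]$. Put $C_a=\{i:\sigma_i=a\}$, with indicator vector $u_a$. Given $\sigma$, the entries $A_{ij}\sim\mathcal N(\mu\1\{\sigma_i=\sigma_j\},1)$, $i\ne j$, are independent. The \emph{advantage} of an estimate $\widehat C$ of $C_1$ is
\[
\Adv:=\E\Big[\frac{|\widehat C\cap C_1|}{K}-\frac{|\widehat C|}{n}\Big].
\]
\end{definition}
Fixing $\sigma_1$ only names the clusters. Guessing has advantage $o(1)$ and exact recovery has advantage $1-o(1)$. Throughout, $\epsilon\in(0,1)$ is an arbitrary constant, $n$ is large in terms of $\epsilon$, and
\begin{equation}\label{eq:standing}
r\ge n^{\epsilon},\qquad 1/K\le\mu^2\le n^{-\epsilon}.
\end{equation}
This covers the interior of Figure~\ref{fig} above the impossible regime.

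\begin{definition}[Protocol]
At each step the board determines a node. That node writes one bit, which may depend on its row, the board, and public and private coins. Node $i$ writes at most $b_i$ bits in every execution. The \emph{total communication} is $B=\sum_ib_i$ and the \emph{bandwidth} is $b=\max_ib_i$. The output is a function of the board and the public coins. In a \emph{$D$-round} protocol the steps form $D$ consecutive rounds, and a node does not see the bits that others write in the current round.
\end{definition}

\subsection{The Hard Regime: Exhaustive Search Is Optimal}
Algorithm~\ref{alg:search} collects a block just large enough to be informative and searches it. Each node first splits its row into two independent copies $A'_i,A''_i$ with signal $\mu'=\mu/\sqrt2$, by adding and subtracting private noise. In both algorithms the diagonal is filled with private $\mathcal N(0,1)$ variables.

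\begin{algorithm}[h]
\caption{Exhaustive Search on a Block}\label{alg:search}
\begin{enumerate}
\item Let $k=\lceil c_2\mu^{-2}\log n\rceil$ and $m=2rk$. The first $m$ nodes write the entries of $A'$ in $[m]\times[m]$, to $O(\log n)$ bits each.
\item For $k$-subsets $S,S'$ of $[m]$, let $\bar A(S,S')$ be the average of $A'$ over $S\times S'$. Choose a maximal family of sets with $\bar A(S,S)\ge0.9\mu'$ and with $\bar A(S,S')\le0.5\mu'$ for distinct $S,S'$.
\item Each node $i$ writes the index of the chosen set on which $A''_i$ has the largest sum.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Hard]\label{thm:hard}
If $\mu^2K\ge c_1\log n$, then Algorithm~\ref{alg:search} recovers all clusters with probability $1-o(1)$. Its total communication is $O(B^*\log^3n+n\log n)$.
\end{theorem}

\begin{theorem}[Hard, Converse]\label{thm:hardconv}
If $\kappa\le1-\epsilon$, then every protocol with $B\le n^{-\epsilon}B^*$ has $\Adv\le o(1)$.
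\end{theorem}
In this regime $B^*\ge n/\mu^2$, so the average node must send polynomially many bits. Interaction saves at most a factor $n^{o(1)}$ over shipping raw data.

\paragraph*{Comparison to previous work}
The converse in~\cite{CX} holds for one convex program and an unspecified constant. Theorem~\ref{thm:hardconv} holds for every protocol, and its constant is optimal by Theorem~\ref{thm:easy} below. The bound of~\cite{CG} for planted clique stops polynomially short of the algorithmic threshold.

\subsection{The Easy Regime: A Hierarchy of Rounds}
\begin{algorithm}[h]
\caption{Power Iteration from a Node}\label{alg:power}
\begin{enumerate}
\item Add private noise and rescale so that $\mu^2\kappa^{D-1}=\log^2n$. Let $v_0$ be the first coordinate vector.
\item For $k=0,\dots,D-1$, node $i$ writes $y_k(i)=\langle A_i,v_k\rangle$, clipped to $[-n,n]$ and rounded to precision $n^{-10}$. Let $v_{k+1}$ be the normalized component of $y_k$ orthogonal to $v_0,\dots,v_k$.
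\item Output $\{i:y_{D-1}(i)>\frac12\log n\}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Easy]\label{thm:easy}
If $D\le\log^2n$ and $\mu^2\kappa^{D-1}\ge\log^2n$, then Algorithm~\ref{alg:power} outputs $C_1$ with probability $1-o(1)$. It uses $D$ rounds and bandwidth $O(D\log n)$. In particular, bandwidth $O(\epsilon^{-1}\log^2n)$ suffices when $\kappa\ge1+\epsilon$.
\end{theorem}

\begin{theorem}[Easy, Converse]\label{thm:easyconv}
Every $D$-round protocol with bandwidth $b\ge1$ satisfies
\[
\Adv\le(b\log n)^{c_3D}\sqrt{\mu^2(\kappa\vee1)^{D-1}}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\mu^2=n^{-\alpha}$ and $K=\Theta(n^\beta)$, where $\alpha>0$ and $\frac{1+\alpha}2<\beta<1$. Suppose that $\frac{\alpha}{2\beta-1-\alpha}$ is not an integer, and put
\[
D^*=1+\Big\lceil\frac{\alpha}{2\beta-1-\alpha}\Big\rceil .
\]
Then $C_1$ can be recovered in $D^*$ rounds with bandwidth $O(\log n)$. There is $\delta>0$ such that every protocol with $D^*-1$ rounds and bandwidth $n^\delta$ has $\Adv\le n^{-\delta}$.
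\end{corollary}
Thus removing one round takes us from exact recovery to no recovery, even if the bandwidth is raised exponentially.

\paragraph*{Comparison to previous work}
Algorithm~\ref{alg:power} is standard, and the contribution is the converse. Unlike~\cite{SER,CMW}, it allows arbitrary functions of the rows and a rank that grows polynomially. It also fixes the number of rounds exactly.

\subsection{The Simple Regime: Two Rounds}
For $D=2$ the condition $\mu^2\kappa\gg1$ reads $\mu^2\gg\sqrt n/K$. Chen and Xu found this boundary by computing the variance of the correlation of two rows. Theorem~\ref{thm:easyconv} shows that no two-round protocol of bandwidth $n^{o(1)}$ improves on it by a polynomial factor.

\section{Discussion and Future Work}\label{sec:future}
The simple, easy and hard regimes can be defined by resources, without reference to an algorithm. With $n^{o(1)}$ bits per node, they are the regions where two rounds suffice, where some bounded number suffices, and where no number does.

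Our results do not prove the polynomial-time conjectures of~\cite{CX}, since a centralized algorithm may read all of $A$. Three cases within the distributed model also remain open. The first is a symmetric matrix whose entries are known \emph{exactly} to both endpoints, where the factorization~\eqref{eq:lik} fails. The second is a channel whose likelihood ratio is not close to one, such as a sparse graph with $p=2q$. The third is the exact tradeoff between rounds and polynomially large bandwidth in the easy regime.

\section{Proofs of the Converses}\label{sec:lower}
\subsection{Preliminaries}
We may fix the public coins. We may also assume $B\le n^2$: this follows from~\eqref{eq:standing} in Theorem~\ref{thm:hardconv}, and Theorem~\ref{thm:easyconv} is trivial for $b>n$. We make two changes to the model, which together move the advantage by $O(n^{-7})$.

First, let $Q=\mathcal N(0,1)$ and $h(x)=(e^{\mu x-\mu^2/2}-1)\1\{|x-\mu/2|\le\log n\}$. We replace $\mathcal N(\mu,1)$ by $(1+h)Q$. By symmetry about $\mu/2$,
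\begin{equation}\label{eq:h}
\E_Qh=0,\qquad \E_Qh^2\le\mu^2(1+\mu^2),\qquad |h|\le\lambda:=2\mu\log n .
\end{equation}
For $y\in\mathbb R^n$ with $\lambda\|y\|_\infty\le\frac12$, let $Q_y=\bigotimes_l(1+y_lh)Q$. Row $i$ has law $Q_{u_{\sigma_i}}$, with coordinate $i$ ignored.

Second, we flip each written bit independently with probability $n^{-10}$. Let $T_t$ be the board after $t$ steps. Let $F_i^t(x)$ be the probability that node $i$, holding the row $x$, writes its own bits of $T_t$ in response to the other bits. Then $e^{-L_i}\le F_i^t\le1$, where $L_i=10b_i\log n$. Put $Z_i^t(y)=\int F_i^t\,dQ_y$. The rows are independent given $\sigma$, so
\begin{equation}\label{eq:lik}
\P(T_t\mid\sigma)=\prod_iZ_i^t(u_{\sigma_i}).
\end{equation}
Consequently, for any $y=y(\sigma)$ as above,
\begin{equation}\label{eq:mart}
Z_i^t(y)/Z_i^t(u_{\sigma_i})\ \text{ is, given $\sigma$, a positive martingale in $t$ with mean one.}
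\end{equation}
Indeed, it is the likelihood ratio of the board when the law of row $i$ is replaced by $Q_y$. The same holds for products of such ratios over distinct rows.

The next two lemmas concern a fixed function $F$ with $e^{-L}\le F\le1$, and $Z(y)=\int F\,dQ_y$. The first is a form of the level-1 inequality~\cite{OD}. Both are proved in the appendix.

\begin{lemma}\label{lem:grad}
If $\lambda\|y\|_\infty\le\frac12$, then $|\partial_l\log Z(y)|\le2\lambda$ for all $l$, and $\|\nabla\log Z(y)\|^2\le8\lambda^2L$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $\|y\|_\infty\le1\le M$. Let $\eta_1,\dots,\eta_n$ be martingale differences with $|\eta_l|\le M$ and conditional variances at most $M^2q_l$. Suppose the $q_l$ are predictable and $\sum_l(q_l-q_*)_+\le s_*$ for constants $q_*,s_*\ge0$. Put $\delta=M\lambda\sqrt{q_*L+s_*+1}$. If $\delta\le1/20$, then
\[
\P\Big(\Big|\log\frac{Z(y+\eta)}{Z(y)}\Big|>c_4\delta x\Big)\le e^{-x}\qquad\text{for all }x\ge1 .
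\]
\end{lemma}

The label of a node $j\ge2$ affects both its row and its column. Let $u_a^{j,1}$ and $u_a^{j,0}$ be $u_a$ with coordinate $j$ set to $1$ and to $0$. By~\eqref{eq:lik},
\begin{equation}\label{eq:bayes}
\pi_j^t(a):=\P(\sigma_j=a\mid\sigma_{-j},T_t)\propto Z_j^t(u_a)\,\Gamma_j^t(a),\qquad
\Gamma_j^t(a):=\prod_{i\in C_a\setminus\{j\}}\frac{Z_i^t(u_a^{j,1})}{Z_i^t(u_a^{j,0})}.
\end{equation}
Both factors are functions of $(\sigma_{-j},T_t)$. Call $j$ \emph{$a$-balanced} at time $t$ if $Z_j^t(u_a)\le10Z_j^t(u_d)$ for at least $3r/4$ labels $d$. The column factors rarely matter while a node is balanced.

\begin{lemma}\label{lem:col}
Put $S=\lambda^2\rho^2\sum_iL_i$. Let $a,c$ be labels, possibly equal, and let $10\lambda\le x\le\frac12$. Count the nodes $j\in C_a\setminus\{1\}$ for which there is a time $t$ such that $|\Gamma_j^t(c)-1|>x$ and $j$ is $a$-balanced at all times up to $t$. The expected count is $O(S/x^2)$.
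\end{lemma}
\begin{proof}
Let $\zeta_j(c,x)$ be the first time that $|\Gamma_j^t(c)-1|>x$. We first show that
\begin{equation}\label{eq:base}
\sum_{j\ge2}\P\big(\sigma_j\ne c,\ \zeta_j(c,x)<\infty\big)\lesssim S/(\rho x^2).
\end{equation}
Condition on $\sigma$ and let $j\notin C_c$. Then $\Gamma_j^t(c)=\prod_{i\in C_c}(1+\xi_{ij})$ with $\xi_{ij}=\partial_j\log Z_i^t(u_c)$. Here $|\xi_{ij}|\le2\lambda$, and $\E\xi_{ij}=0$ by~\eqref{eq:mart}. Let $\Gamma'$ be this product without the factor $i=1$. It is a mean-one martingale, and $|\Gamma_j^t(c)-1|>x$ forces $|\Gamma'-1|>x/2$. For the convex function $\varphi(z)=z-1-\log z$, at the final time,
\[
\E\varphi(\Gamma')=-\sum_{i\in C_c\setminus\{1\}}\E\log(1+\xi_{ij})\le\sum_{i\in C_c\setminus\{1\}}\E\xi_{ij}^2 .
\]
By Lemma~\ref{lem:grad}, the sum over $j$ is at most $8\lambda^2\sum_{i\in C_c\setminus\{1\}}L_i$. Its mean over $\sigma$ is at most $8S/\rho$. Doob's inequality gives~\eqref{eq:base}.

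Say that a label $d$ has \emph{exited} once $t\ge\zeta_j(d,\frac12)$. Let $\zeta$ be the earliest of $\zeta_j(c,x)$, the exit time of $a$, and the first time that at least $r/10$ labels have exited. Let $E_j$ be the event that $\zeta<\infty$ and $j$ is $a$-balanced at time $\zeta$. Every counted node satisfies $E_j$.

One step changes at most one $\Gamma_j^t(d)$, by a factor within $e^{\pm4\lambda}$. So on $E_j$ we have $\Gamma_j^\zeta(a)\le2$. Also, at least $r/2$ labels $d\notin\{a,c\}$ have not exited and satisfy $Z_j^\zeta(u_a)\le10Z_j^\zeta(u_d)$. Call these labels \emph{usable}. For them, $\pi_j^\zeta(a)\le40\pi_j^\zeta(d)$. Since $\zeta$ is a stopping time of $(\sigma_{-j},T_t)$,
\[
\P(\sigma_j=a,\ E_j)\le80\rho\,\P(E_j,\ \sigma_j\text{ usable}).
\]
The last probability is at most
\[
\P\big(\sigma_j\ne c,\zeta_j(c,x)<\infty\big)+\P\big(\sigma_j\ne a,\zeta_j(a,\tfrac12)<\infty\big)+\frac{10}r\sum_d\P\big(\sigma_j\ne d,\zeta_j(d,\tfrac12)<\infty\big).
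\]
Sum over $j$ and apply~\eqref{eq:base}.
\end{proof}

By~\eqref{eq:standing}, all clusters have size $(1+o(1))K$ outside an event of superpolynomially small probability. We use this without comment.

\subsection{Proof of Theorem~\ref{thm:easyconv}}
Write $x\lessapprox y$ if $x\le(b\log n)^{O(1)}y$. Put $L=10b\log n$. We may assume $\lambda\sqrt{L+1}\le1/20$, since otherwise the claim is trivial. Note that $S\lessapprox\kappa\le\mu^2K$. Let $t_k$ be the last step of round $k$, with $t_0=0$, and define
\[
\Delta_k(a)=\max_{j,\ t\le t_k}\Big|\log\frac{Z_j^t(u_a)}{Z_j^t(\rho\1)}\Big|,\qquad e_k=\max_a\E[\Delta_k(a)^2\wedge1].
\]
For given $k$ and $a$, let $\F_l$ be generated by $(\sigma_1,\dots,\sigma_l,T_{t_k})$. Put
\[
p_l=\P(\sigma_l=a\mid\F_{l-1}),\qquad X_k(a)=\mu^2\|p-\rho\1\|^2 .
\]

\paragraph*{Step 1: the next round.}
We claim that
\begin{equation}\label{eq:step1}
e_{k+1}\lessapprox\mu^2+\max_a\E[X_k(a)\wedge1].
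\end{equation}
Condition on $T_{t_k}$. For $t\le t_{k+1}$, the function $F_j^t$ is then determined by $j$ and the bits that $j$ has written. So it lies in a fixed family of at most $n2^{b+1}$ functions. The vector $\eta=u_a-p$ consists of martingale differences. Apply Lemma~\ref{lem:noise} with $y=\rho\1$, $M=q_l=q_*=1$, $s_*=0$ and $x=b+10\log n$. With probability $1-n^{-8}$, the whole family satisfies $|\log(Z(\rho\1+\eta)/Z(\rho\1))|\lessapprox\mu$. Lemma~\ref{lem:grad} gives
\[
\Big|\log\frac{Z(p+\eta)}{Z(\rho\1+\eta)}\Big|\le\sqrt{8L}\,\lambda\|p-\rho\1\|\lessapprox\sqrt{X_k(a)} .
\]
These two bounds prove~\eqref{eq:step1}. Since $X_0(a)\le\mu^2$, we get $e_1\lessapprox\mu^2$.

\paragraph*{Step 2: single labels.}
Write $\pi_j=\pi_j^{t_k}$ and $\Gamma_j=\Gamma_j^{t_k}$. We claim that for every $a$,
\begin{equation}\label{eq:step2}
\sum_{j\ge2}\E\Big(\sqrt{\pi_j(a)}-\sqrt\rho\Big)^2\lessapprox K(e_k+\mu^2).
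\end{equation}
The average of $\pi_j(c)$ over $c$ is $\rho$, and $(\sqrt x-\sqrt y)^2\le(x+y)(1\wedge\log^2(x/y))$. By convexity, the left side of~\eqref{eq:step2} is at most
\[
\frac1r\sum_c2\,\E\sum_{j\in(C_a\cup C_c)\setminus\{1\}}1\wedge\log^2\frac{\pi_j(a)}{\pi_j(c)} .
\]
By~\eqref{eq:bayes}, the logarithm is at most $\Delta_k(a)+\Delta_k(c)+|\log\Gamma_j(a)|+|\log\Gamma_j(c)|$ in absolute value. The first two terms contribute $O(K(e_k+\mu^2))$.

For the others, let $\G_a$ be the event that $\Delta_k(a)\le1$ and that $\Delta_k(d)\le1$ for at least $3r/4$ labels $d$. Then $\P(\G_a^c)\le5e_k$. On $\G_a$ all nodes are $a$-balanced up to time $t_k$. Integrating Lemma~\ref{lem:col} over $x$ gives, for any labels $a,d$,
\[
\E\sum_{j\in C_a\setminus\{1\}}1\wedge\log^2\Gamma_j(d)\lesssim Ke_k+K\lambda^2+S\log n .
\]
This proves~\eqref{eq:step2}.

\paragraph*{Step 3: the predictable part.}
We claim that
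\begin{equation}\label{eq:step3}
\E[X_k(a)\wedge1]\lessapprox(\kappa\vee1)(e_k+\mu^2).
\end{equation}
The index $l=1$ contributes at most $\mu^2$, so let $l\ge2$. If $p_l\le320\rho$, then $(p_l-\rho)^2\lesssim\rho(\sqrt{p_l}-\sqrt\rho)^2$. We have $p_l=\E[\pi_l(a)\mid\F_{l-1}]$ and $\mu^2\rho K=\kappa$. By Jensen's inequality and~\eqref{eq:step2}, these indices contribute $\lessapprox\kappa(e_k+\mu^2)$.

For $p_l>320\rho$ we use $(p_l-\rho)^2\le p_l$. On $\G_a$, we have $\pi_l(a)\le80\rho$ unless $|\Gamma_l(d)-1|>\frac12$ for $d=a$ or for more than $r/4$ labels $d$. So Lemma~\ref{lem:col} shows that
\[
f_l:=\P\big(\sigma_l=a,\ \pi_l(a)>80\rho,\ \G_a\mid\F_{l-1}\big)\quad\text{satisfies}\quad\E\sum_lf_l\lesssim S .
\]
Put $g_l=\P(\G_a^c\mid\F_{l-1},\sigma_l=a)$. Then $p_l\le80\rho+f_l+p_lg_l$. If $p_l>320\rho$ and $g_l\le\frac12$, it follows that $p_l\le4f_l$. These indices contribute $O(\mu^2S)\lessapprox\kappa\mu^2$.

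Finally, let $l^*$ be the first index with $g_l>\frac12$ and $\sigma_l=a$. Then
\[
\E\sum_{l\le l^*}p_l\1\{g_l>\tfrac12\}=\P(l^*<\infty)\le2\P(\G_a^c)\le10e_k .
\]
We bound $X_k(a)\wedge1$ by $1$ when $l^*<\infty$, and use this display otherwise. This proves~\eqref{eq:step3}.

\paragraph*{Conclusion.}
By~\eqref{eq:step1}, \eqref{eq:step3} and induction, $e_D\le(b\log n)^{O(D)}\mu^2(\kappa\vee1)^{D-1}$. The output is a function of the board, so with $k=D$ the Cauchy--Schwarz inequality gives
\[
K\cdot\Adv\le1+\sum_{j\ge2}\E|\pi_j(1)-\rho|\le1+\Big(4K\sum_{j\ge2}\E\big(\sqrt{\pi_j(1)}-\sqrt\rho\big)^2\Big)^{1/2}.
\]
The theorem follows from~\eqref{eq:step2} and $1/K\le\mu^2$.\qed

\subsection{Proof of Theorem~\ref{thm:hardconv}}
Fix $\theta\in(0,1/100)$ with $(1-\epsilon)(1+4\theta)^3<1$. Implicit constants may depend on $\theta$ and $\epsilon$. Put $\omega=n^{\epsilon/200}$, so that $\mu^2\le\omega^{-200}$ and $\mu^2S\lesssim\omega^{-200}\log^3n$.

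Call $j$ \emph{light} if $j\ne1$ and $b_j\le\omega^{-100}r/\mu^2$. The nodes that are not light form a fixed set of size at most $1+\omega^{-100}r/\mu^2$. Each cluster therefore contains $O(\omega^{-100}/\mu^2)$ of them in expectation. Define
\[
V_j^t(a)=\frac1r\sum_d\Big(1-\frac{Z_j^t(u_d)}{Z_j^t(u_a)}\Big)_+ ,
\]
and let $\tau_a$ be the first time that $V_j^t(a)>\theta$ for some light $j\in C_a$. Our aim is to show that $\tau_1=\infty$ with high probability.

Fix labels $a\ne c$. Call the light nodes of $C_a\cup C_c$ \emph{members}, and put $\ell_j^t=\log(Z_j^t(u_a)/Z_j^t(u_c))$. Steps 1--4 prove that for some $\delta_n\to0$, uniformly in $a$ and $c$,
\begin{equation}\label{eq:pair}
\P\big(|\ell_j^t|\le\theta/2\text{ for all members $j$ and all }t\le\tau_a\wedge\tau_c\big)\ge1-\delta_n .
\end{equation}

\paragraph*{Step 1: the alarm.}
The \emph{score} of $j$ is $s_j^t=|\ell_j^t|\vee V_j^t(a)\vee V_j^t(c)$. It does not depend on $\sigma_j$, and it changes in time only when $j$ speaks. By Lemma~\ref{lem:grad}, changing one other label moves it by at most $4\lambda$. Put $H_j^t=n^{40s_j^t/\theta-100}$ for members and $H_j^t=0$ for other nodes. Thus a score below $2\theta$ gives $H_j^t\le n^{-20}$, and a member's score of at least $3\theta$ gives $H_j^t\ge n^{20}$.

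Draw an independent $U$ with $\P(U>x)=1/(1+x)$. List the pairs $(t,j)$ in lexicographic order. The alarm rings at the first pair $(\tau,j^*)$ at which the running sum of the $H_j^t$ exceeds $U$. If it never rings, let $\tau$ be the final time. Let $\widetilde T$ consist of $T_\tau$ and the outcome of the alarm. The alarm is part of the analysis only and does not affect the protocol.

Given $\sigma$ and the board, let $g(\sigma)$ be the probability of the observed outcome. If the alarm rings, then
\[
g(\sigma)=\frac{H_{j^*}^\tau}{(1+\Sigma)(1+\Sigma+H_{j^*}^\tau)},
\]
where $\Sigma$ is the sum over earlier pairs. Otherwise $g(\sigma)=1/(1+\Sigma)$, with $\Sigma$ the full sum. Change the label of a member $j\ne j^*$ to any $d$. The terms of other nodes change by factors $e^{O(\lambda\log n)}$, and the terms of $j$ are kept or deleted. Writing $g_j(d)$ for the value of $g$ at $\sigma_j=d$, we obtain
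\begin{equation}\label{eq:dp}
g_j(a)\vee g_j(c)\le e^{1/\omega}g_j(d)\qquad\text{for all }d .
\end{equation}
Moreover, $\widetilde\pi_j(d):=\P(\sigma_j=d\mid\sigma_{-j},\widetilde T)\propto Z_j^\tau(u_d)\Gamma_j^\tau(d)g_j(d)$.

\paragraph*{Step 2: the posterior at the alarm.}
Call a member $j\ne j^*$ \emph{good} if two conditions hold. First, its score is below $3\theta$ at all times up to $\tau$. Second, $|\Gamma_j^\tau(d)-1|\le1/\omega$ for $d\in\{a,c\}$ and for all but $r/\omega$ labels $d$.

If $U<n^{20}$, the first condition holds for every member except possibly the last speaker. It implies that $j$ is $a$-balanced and $c$-balanced. By Lemma~\ref{lem:col} and Markov's inequality over $d$, the second condition then fails for $O(S\omega^3)$ members in expectation. So the number $N_{\rm bad}$ of nodes of $C_a\cup C_c$ that are not good members satisfies
\begin{equation}\label{eq:bad}
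\mu^2\,\E N_{\rm bad}\lesssim\omega^{-100}.
\end{equation}
For a good $j$, we have $\sum_d1\wedge(Z_j^\tau(u_d)/Z_j^\tau(u_a))\ge(1-3\theta)r$, and likewise for $c$. With~\eqref{eq:dp} this gives
\begin{equation}\label{eq:good}
\widetilde\pi_j(a)\vee\widetilde\pi_j(c)\le(1+4\theta)\rho,\qquad \log\frac{\widetilde\pi_j(a)}{\widetilde\pi_j(c)}=\ell_j^\tau+O(1/\omega).
\end{equation}

Let $v=u_a-u_c$, and define
\[
q_l=\P(\sigma_l\in\{a,c\}\mid\sigma_{<l},\widetilde T),\qquad p_l=\E[v_l\mid\sigma_{<l},\widetilde T],\qquad X=\mu^2\|p\|^2 .
\]
Put $\bar\pi_j=\widetilde\pi_j(a)+\widetilde\pi_j(c)$. For any function $\phi$ of $(\sigma_{-j},\widetilde T)$ we have $\E[\bar\pi_j\phi]=\E[\1\{j\in C_a\cup C_c\}\phi]$. Jensen's inequality and~\eqref{eq:good} therefore give
\[
\E\sum_l(q_l-3\rho)_+\le\E\sum_j\bar\pi_j\1\{\bar\pi_j>3\rho\}\le\E N_{\rm bad}.
\]
Let $s_*=\omega^{-50}/\mu^2$, and let $\G$ be the event that $\sum_l(q_l-3\rho)_+\le s_*$. By~\eqref{eq:bad}, $\P(\G^c)\lesssim\omega^{-50}$. In the same way,
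\[
\E\|p\|^2\le\sum_j\E\big(\widetilde\pi_j(a)-\widetilde\pi_j(c)\big)^2=\E\sum_{j\in C_a\cup C_c}\bar\pi_j\tanh^2\Big(\frac12\log\frac{\widetilde\pi_j(a)}{\widetilde\pi_j(c)}\Big).
\]
By~\eqref{eq:bad} and~\eqref{eq:good}, this yields
\begin{equation}\label{eq:Xupper}
\E X\le(1+4\theta)\frac{\mu^2\rho}2\,\E\sum_{j\text{ good}}(\ell_j^\tau)^2+O(1/\omega).
\end{equation}

\paragraph*{Step 3: amplifying the signal.}
The next lemma, proved in the appendix, gives the reverse inequality. Let $\gamma=\omega^{-2}$ and
\[
W_{j,k}^t(a,c)=(1-\gamma)Z_j^t\Big(\frac{u_a+k(u_a-u_c)}{1-\gamma}\Big)+\gamma Z_j^t(0).
\]
\begin{lemma}\label{lem:amp}
There is an event $\G'\subseteq\G$ with $\P(\G\setminus\G')\le n^{-10}$ on which, for all light $j$, all $t\le\tau$ and all integers $1\le k\le\log^2n$,
\[
e^{k\ell_j^t}\le\frac{W_{j,k}^t(a,c)}{Z_j^t(u_a)}\exp\Big(\frac{k(k+1)}2X+\frac1\omega\Big).
\]
The same holds on $\G'$ with $a$ and $c$ exchanged.
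\end{lemma}
For a member $j$, let $\ell=\ell_j^\tau$ if $\sigma_j=a$ and $\ell=-\ell_j^\tau$ if $\sigma_j=c$. Put
\[
\Psi_j=X+e^{\ell-X}+e^{-\ell}-2\ \ge0 .
\]
The time $\tau$ is a stopping time of $(\sigma,U,T_t)$. So~\eqref{eq:mart} gives $\E[e^{-\ell}\mid\sigma]=1$. Combined with Lemma~\ref{lem:amp} for $k=1$, it also gives $\E[e^{\ell-X}\1_{\G'}\mid\sigma]\le e^{1/\omega}$. Hence
\[
\E[\Psi_j\1_{\G'}\mid\sigma]\le\E[X\mid\sigma]+2\P(\G'^c\mid\sigma)+O(1/\omega).
\]
Since $e^{-X}\ge1-X$, we have $\Psi_j\ge\ell^2-X(e^\ell-1)$. For a good $j$ we have $|\ell|\le3\theta$, and so $\ell^2\le\Psi_j+4\theta X$. Summing over members, and using $\ell^2\le1$ for good nodes off $\G'$,
\[
\E\sum_{j\text{ good}}(\ell_j^\tau)^2\le2K(1+4\theta)^2\,\E X+O(K/\omega).
\]
Substituting into~\eqref{eq:Xupper} gives $\E X\le\kappa(1+4\theta)^3\E X+O(1/\omega)$. This is where $\kappa<1$ is used. By the choice of $\theta$,
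\[
\E X=O(1/\omega).
\]

\paragraph*{Step 4: the alarm does not ring early.}
Let $k=\lfloor\log^2n\rfloor$. With probability $1-o(1)$, all of the following hold: the event $\G'$; the bounds $X\le k^{-2}$ and $U>n^{-16}$; and
\[
W_{j,k}^t(a,c)\vee W_{j,k}^t(c,a)\le n^3Z_j^t(u_{\sigma_j})\qquad\text{for all }j,t .
\]
The last statement is Doob's inequality for~\eqref{eq:mart}. For a member $j\in C_a$ and $t\le\tau$, the two parts of Lemma~\ref{lem:amp} then give $e^{k\ell_j^t}\lesssim n^3$ and $e^{-(k+1)\ell_j^t}\lesssim n^3$. The case $j\in C_c$ is symmetric. Thus $|\ell_j^t|\le\theta/2$ for all members and all $t\le\tau$.

Since $|V_j^t(a)-V_j^t(c)|\le|\ell_j^t|$, the members' scores are below $2\theta$ whenever $t\le\tau$ and $t<\tau_a\wedge\tau_c$. At such times the running sum is at most $n^{-16}<U$. So the alarm does not ring before $\tau_a\wedge\tau_c$, and~\eqref{eq:pair} follows.

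\paragraph*{Step 5: from pairs to all clusters.}
Suppose $\tau_a<\infty$. At time $\tau_a$, some light $j\in C_a$ has $Z_j(u_c)<(1-\theta/2)Z_j(u_a)$ for at least $\theta r/2$ labels $c$. For each such $c$ with $\tau_c\ge\tau_a$, the event in~\eqref{eq:pair} fails. Call $a$ \emph{early} if $\tau_a<\infty$ and at most $\theta r/4$ labels have $\tau_c<\tau_a$. An early label belongs to at least $\theta r/4$ failing pairs, so $\P(a\text{ is early})\le4\delta_n/\theta$.

If $\tau_1<\infty$, then either label $1$ is early, or at least $\theta r/4$ labels are early. By Markov's inequality,
\[
\P(\tau_1<\infty)\le4\delta_n/\theta+16\delta_n/\theta^2=o(1).
\]
When $\tau_1=\infty$, every light $j\in C_1$ has $V_j^t(1)\le\theta$ at all times. Apply Lemma~\ref{lem:col} as in Step 2, now at the final time and with~\eqref{eq:bayes}. It shows that $\pi_j(1)\le(1+2\theta)\rho$ for all but $o(K)$ nodes of $C_1$ in expectation. Therefore $\E|\widehat C\cap C_1|\le(1+2\theta)\rho\,\E|\widehat C|+o(K)$, and $\Adv\le2\theta+o(1)$. Since $\theta$ can be arbitrarily small, the theorem follows.\qed

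\section{Proofs for the Algorithms}\label{sec:upper}
\subsection{Proof of Theorem~\ref{thm:hard}}
Take $c_2$ large, and then $c_1$ large enough that $m\le n$. Let $f(S,S')$ be the fraction of pairs in $S\times S'$ with equal labels. With high probability, every cluster has at least $k$ nodes in $[m]$. Also $|\bar A(S,S')-\mu'f(S,S')|\le\mu'/20$ for all $S,S'$, because there are at most $m^{2k}$ pairs and each fails with probability $e^{-\Omega(\mu^2k^2)}$.

Then every $k$-subset of a cluster has $\bar A(S,S)\ge0.9\mu'$. Conversely, every set with this property has at least $85\%$ of its nodes in one cluster. Two such sets have $f\ge0.72$ if they share that cluster, and $f\le0.3$ otherwise. So the chosen family has exactly one set per cluster.

The copy $A''$ is independent of this family given $\sigma$. The sum of $A''_i$ over the set of its own cluster has mean at least $(0.85k-1)\mu'$. The other sums have mean at most $0.15k\mu'$, and all have variance $k$. A union bound completes the proof.\qed

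\subsection{Proof of Theorem~\ref{thm:easy}}
After step 1 we have $\mu\kappa^{(D-1)/2}=\log n$, and hence $\kappa\ge1$. Write $A=\mu(\sum_au_au_a^\top-I)+G$, where $G$ has i.i.d.\ standard Gaussian entries. Each $v_k$ is determined by $\sigma$ and $Gv_0,\dots,Gv_{k-1}$, and it is orthogonal to the earlier $v_l$. So the vectors $g_k=Gv_k$ are i.i.d.\ $\mathcal N(0,I)$ given $\sigma$. With high probability, for all $a,k,l$,
\[
\big||C_a|-K\big|\vee|\langle u_a,g_k\rangle|\le\sqrt K\log n,\qquad\|g_k\|_\infty\le3\sqrt{\log n},\qquad|\langle g_k,g_l\rangle-n\1\{k=l\}|\le\sqrt n\log n .
\]
Put $M_k(a)=\langle u_a,v_k\rangle/\kappa^{k/2}$, so that $M_0(a)=\1\{a=1\}$. Up to rounding,
\begin{equation}\label{eq:y}
y_k=\mu\kappa^{k/2}\sum_aM_k(a)u_a-\mu v_k+g_k .
\end{equation}
Let $\eta=n^{-\epsilon/4}$. We show by induction that $\|y_l-g_l\|\le\eta\sqrt n$. This is clear for $l=0$; suppose it holds for $l\le k$. The Gram matrix of $v_0,y_0/\sqrt n,\dots,y_k/\sqrt n$ is then entrywise $I+O(\eta)$. Hence $v_{k+1}-y_k/\sqrt n$ is a combination of these vectors with coefficients $O(D\eta)$. Take the inner product with $u_a$ and use~\eqref{eq:y}, $\mu K/\sqrt n=\sqrt\kappa$ and $\kappa\ge1$. This gives
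\[
|M_{k+1}(a)-M_k(a)|\lesssim D^2\eta\max_{l\le k}|M_l(a)|+\sqrt\rho\log n .
\]
Thus $M_{k+1}(1)=1+o(1)$, and $|M_{k+1}(a)|\lesssim D\sqrt\rho\log n$ for $a\ne1$. By~\eqref{eq:y}, $\|y_{k+1}-g_{k+1}\|^2\lesssim\rho n\log^8n=o(\eta^2n)$, which closes the induction. Finally,~\eqref{eq:y} shows that $y_{D-1}$ is $(1+o(1))\log n$ on $C_1$ and $O(\sqrt{\log n})$ elsewhere.\qed

\appendix
\section{Proof of Lemmas~\ref{lem:grad} and~\ref{lem:noise}}
For Lemma~\ref{lem:grad}, let $\nu=FQ_y/Z(y)$, which has density at most $e^L$ with respect to $Q_y$. The gradient $g$ of $\log Z$ is $\E_\nu s$, where $s_l=h(x_l)/(1+y_lh(x_l))$. Under $Q_y$ the $s_l$ are independent, centered and bounded by $2\lambda$. This gives the first claim. By Jensen's inequality and Hoeffding's lemma,
\[
z\|g\|^2\le\log\E_\nu e^{z\langle g,s\rangle}\le L+2z^2\lambda^2\|g\|^2 .
\]
Taking $z=1/(4\lambda^2)$ gives the second.

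For Lemma~\ref{lem:noise}, let $\eta_{\le l}$ be $\eta$ with the coordinates after $l$ set to zero, and put $N_l=Z(y+\eta_{\le l})/Z(y)$. The function $Z$ and its partial derivatives are affine in each coordinate. So $N_l$ is a martingale with increments $\eta_lG_l$, where
\[
G_l=\frac{\partial_lZ(y+\eta_{\le l-1})}{Z(y)}=\E\Big[\frac{\partial_lZ(y+\eta)}{Z(y)}\,\Big|\,\F_{l-1}\Big]
\]
and $(\F_l)$ is the filtration of $\eta$. By Lemma~\ref{lem:grad}, the second expression gives $\E\sum_lG_l^2\le8\lambda^2L\,\E N_n^2$. The first gives $G_l^2\le4\lambda^2N_{l-1}^2\le4\lambda^2\E[N_n^2\mid\F_{l-1}]$. Since $q_l\le q_*+(q_l-q_*)_+$,
\[
\E(N_n-1)^2\le M^2\,\E\sum_lq_lG_l^2\le M^2\lambda^2(8q_*L+4s_*)\,\E N_n^2\le8\delta^2\big(1+\E(N_n-1)^2\big).
\]
Hence $\E(N_n-1)^2\le16\delta^2$. By Doob's inequality, $\max_l|N_l-1|>8\delta$ has probability at most $1/4$.

At the first $l$ where this happens, restart the argument from the point $y+\eta_{\le l}$ with the remaining differences, and continue in the same way. At least $x$ restarts occur with probability at most $4^{-x}$. A single step changes $\log N_l$ by at most $2\lambda M\le2\delta$, so each stretch between restarts changes it by $O(\delta)$. The lemma follows.\qed

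\section{Proof of Lemma~\ref{lem:amp}}
Condition on $\widetilde T$ and fix $j,t,k$. Then $F=F_j^t$ is a fixed function, with $L=L_j\lesssim\omega^{-100}r\mu^{-2}\log n$. Write $Z=Z_j^t$. On $\G$,
\begin{equation}\label{eq:qsum}
X\le\mu^2\sum_lq_l^2\le\mu^2(18n\rho^2+2s_*)\le20 .
\end{equation}
Consider the vectors and weights
\[
y_0=u_a,\quad y_1=\frac{u_a+kv}{1-\gamma},\quad y_2=u_c,\quad y_3=0;\qquad
(\vartheta_1,\vartheta_2,\vartheta_3)=\frac{(1-\gamma,\ k,\ \gamma)}{k+1}.
\]
They satisfy $y_0=\sum_{i=1}^3\vartheta_iy_i$. Split $y_i=\bar y_i+\eta_i$, where $\bar y_{i,l}=\E[y_{i,l}\mid\sigma_{<l},\widetilde T]$. The $\eta_{i,l}$ are martingale differences, bounded by $6k$, with conditional variances at most $9k^2q_l$.

\paragraph*{Separating the two parts.}
We have
\[
1+y_{i,l}h=(1-\gamma)\Big(1+\frac{\bar y_{i,l}h}{1-\gamma}\Big)+\gamma\Big(1+\frac{\eta_{i,l}h}\gamma\Big).
\]
Let $J\subseteq[n]$ contain each index independently with probability $\gamma$, and let $z\sim Q_0$. Let $Z_{J,z}(y)$ be the integral of $F$ when the coordinates outside $J$ are fixed to those of $z$ and the coordinates in $J$ follow $Q_y$. Let $\nu$ be the law of $(J,z)$ reweighted by $Z_{J,z}(0)/Z(0)\le e^L$. It does not depend on $\sigma$. Expanding the product over $l$ gives
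\[
\frac{Z(y_i)}{Z(0)}=\E_\nu[P_iR_i],\qquad P_i=\prod_{l\notin J}\Big(1+\frac{\bar y_{i,l}h(z_l)}{1-\gamma}\Big),\qquad R_i=\frac{Z_{J,z}(\eta_i/\gamma)}{Z_{J,z}(0)} .
\]
Put $P=P_0/(P_1^{\vartheta_1}P_2^{\vartheta_2})$, $R=R_0/(R_1^{\vartheta_1}R_2^{\vartheta_2})$ and $m=\omega^3$. Since $m\ge2/\vartheta_3$, H\"older's inequality yields
\begin{equation}\label{eq:holder}
Z(u_a)\le Z(y_1)^{\vartheta_1}Z(u_c)^{\vartheta_2}Z(0)^{\vartheta_3}\,\|P\|_{L^m(\nu)}\|R\|_{L^m(\nu)} .
\end{equation}

\paragraph*{The predictable part.}
We have $\bar y_0=\sum_i\vartheta_i\bar y_i$, $\bar y_1-\bar y_0=(kp+\gamma\bar y_0)/(1-\gamma)$ and $\bar y_2-\bar y_0=-p$. Also $|p_l|\vee|\bar y_{0,l}|\le q_l$. Therefore
\[
\sum_{i=1}^3\vartheta_i(\bar y_{i,l}-\bar y_{0,l})^2=kp_l^2+O(k\gamma q_l^2).
\]
Expand the logarithm to second order. The linear terms cancel, and $k\lambda\le\gamma$, so
\[
\log P\le\frac12\sum_lw_lh(z_l)^2,\qquad w_l=kp_l^2+c_5k\gamma q_l^2 .
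\]
Fix $\sigma$ such that $\G$ holds. An index with $q_l>6\rho$ has $w_l\lesssim k(q_l-3\rho)_+$. Such indices contribute $O(k\lambda^2s_*)=o(\gamma)$ in total. The other indices have $w_l\lesssim k\rho^2$. Let $N$ be the sum of $w_l(h(z_l)^2-\E_Qh^2)/2$ over them. Under $Q_0$ it is sub-Gaussian with variance proxy $\varsigma^2=O(nk^2\rho^4\lambda^4)$. Hence for every $m'\ge m$,
\[
\log\|e^N\|_{L^m(\nu)}\le L/m'+m'\varsigma^2/2 .
\]
The best choice of $m'$ gives $O(\varsigma\sqrt L+m\varsigma^2)$. This is $o(\gamma)$, because $n\rho^2\mu^2\le1$ implies $\varsigma^2(L+1)\le\omega^{-99}$. Together with~\eqref{eq:h} and~\eqref{eq:qsum}, we obtain
\[
\log\|P\|_{L^m(\nu)}\le kX/2+O(k\gamma).
\]

\paragraph*{The martingale part.}
Set $\eta_{i,l}=0$ from the first index $l$ at which $\sum_{l'\le l}(q_{l'}-3\rho)_+>s_*$. This rule is predictable and changes nothing on $\G$. For fixed $(J,z)$, apply Lemma~\ref{lem:noise} to $Z_{J,z}$ and $\eta_i/\gamma$, with $y=0$, $M=6k/\gamma$ and $q_*=3\rho$. Here $\delta\le\omega^{-22}$, so $m\delta=o(1)$. The exponential tail bound then shows that $R^m$ has mean at most $2$ over $\sigma$. By Fubini's theorem and Markov's inequality, with probability at least $1-2n^{-20}$,
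\[
\log\|R\|_{L^m(\nu)}\le20(\log n)/m .
\]

Substitute both bounds into~\eqref{eq:holder} and raise it to the power $k+1$. Since $Z(y_1)^{1-\gamma}Z(0)^\gamma\le W_{j,k}^t(a,c)$,
\[
Z(u_a)^{k+1}\le W_{j,k}^t(a,c)\,Z(u_c)^k\exp\Big(\frac{k(k+1)}2X+O\Big(k^2\gamma+\frac{k\log n}m\Big)\Big).
\]
The error term is less than $1/\omega$. A union bound over $j,t,k$ and the two orders of $a,c$ completes the proof.\qed

\end{document}
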